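# UNIFORM CRAMÉR-TYPE MODERATE DEVIATIONS OF SAMPLE QUANTILES AND ORDER STATISTICS FOR ARBITRARY BANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an i.i.d. sample from an arbitrary distribution, we compare the probability that the sample quantiles leave an arbitrary band with the probability $\alpha$ that a standardized Brownian bridge leaves an explicitly transformed band. Let $m$ be the infimum of $np(1-p)$ over the levels $p$ involved. If $\varepsilon=(m^{-1}\log(e/\alpha))^{1/2}$ is small enough, the ratio of the two probabilities is $1+O(\varepsilon\log(1/\varepsilon))$, with absolute constants. The range is optimal, and the error is optimal up to the logarithm. We deduce a necessary and sufficient condition for the uniform moderate deviation principle of Xu and Miao. For smooth families and a compact interval of levels, we also obtain the exact tail of the maximal standardized deviation for $x\to\infty$, $x=o(\sqrt n)$.

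*2020 Mathematics Subject Classification.* 62G30, 60F10.

*Key words and phrases.* Sample quantile, order statistics, uniform moderate deviation, boundary crossing, relative error.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with a common distribution function $F$, and let $F_n$ be their empirical distribution function. For $0<p<1$, the $p$-th quantile and the sample $p$-th quantile are

$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \hat\xi_{pn}=\inf\{x:F_n(x)\ge p\}.$$

We write $\sigma_p=\sqrt{p(1-p)}$ and $N_p=n\sigma_p^2$. If $f(\xi_p)=F'(\xi_p)$ exists and is positive, then

$$R_n(p)=\frac{\sqrt n\,f(\xi_p)(\hat\xi_{pn}-\xi_p)}{\sigma_p}$$

is asymptotically standard normal; see Serfling [17], and Bahadur [2] for an almost sure expansion. Xu and Miao [19] proved the corresponding moderate deviation principle for a fixed $F$.

Zieliński [21] characterized the families of distributions over which $\hat\xi_{pn}$ is uniformly strongly consistent. Xu and Miao [20] then considered moderate deviations over a family $\mathscr F_p$. For $b_n\to\infty$, $b_n=o(\sqrt n)$ and $r>0$, their main theorem gives

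$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F_p}P_F\Big(\frac{\sqrt n f(\xi_p)}{b_n}|\hat\xi_{pn}-\xi_p|\ge r\Big)=-\frac{r^2}{2p(1-p)},\tag{1.1}$$

together with its one-sided versions. The assumption is that, on suitable neighborhoods $I$ of $\xi_p$,

$$\sup_{F\in\mathscr F_p}\sup_{x\in I}\frac{|F''(x)|}{f(\xi_p)^2}<\infty.\tag{1.2}$$

This result concerns one level, requires smoothness, and determines only the logarithm of the probability. For one level and a fixed $F$ with $f'$ bounded near $\xi_p$, Fan [9] proved

$$\log\frac{P(\pm R_n(p)\ge x)}{1-\Phi(x)}=O\Big(\frac{1+x^3}{\sqrt n}\Big),\qquad 0\le x=o(\sqrt n),$$

so the ratio tends to one for $x=o(n^{1/6})$. He also obtained Bahadur–Rao expansions for fixed deviations. For a compact interval of levels and a fixed smooth $F$, Gao and Zhao [10] proved a moderate deviation principle for the quantile process, again on the logarithmic scale.

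Related work concerns the uniform empirical process. Borovkov and Sycheva [3] found tail asymptotics for weighted Kolmogorov statistics. Inglot and Ledwina [11] treated Lipschitz functionals of weighted empirical processes. Li and Siegmund [13] derived crossing approximations for particular convex boundaries. They also observed numerically that a Gaussian approximation works reasonably well for the Berk–Jones statistic, which is built from the Kullback–Leibler divergence.

In Section 2 we prove a relative error bound that holds for every distribution, every set of levels and every band, throughout the moderate deviation range. The distribution enters only through a signed Kullback–Leibler root applied to the boundary at each level. After this transformation, the dependence between levels is Gaussian up to a relative error $o(1)$. We know of no earlier result of this kind for arbitrary boundaries. Strong approximation alone does not give it: at probability $e^{-x^2}$ it moves the boundary by about $x^2/\sqrt n$, which is negligible only for $x=o(n^{1/6})$. From this bound we derive a necessary and sufficient condition for the one-sided versions of (1.1), a simultaneous version of Fan's estimate, and an explicit tail formula for smooth families that remains valid beyond $n^{1/6}$.

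Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics. Their moderate deviations were studied in [14] for a fixed $F$ and in [20] for families. In Section 3 we obtain distribution-free simultaneous bands with small relative error, and the analogue of (1.1) for every $p$. Section 4 contains examples, including those that show the ranges are optimal.

## 2. Uniform moderate deviations for sample quantiles

For $0<p<1$ and $0\le u\le1$ put

$$H(p,u)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u},\qquad \zeta_n(p,u)=\operatorname{sgn}(u-p)\sqrt{2nH(p,u)}.$$

Then $\zeta_n(p,\cdot)$ is an increasing bijection of $[0,1]$ onto $[-\infty,\infty]$. Let $B$ be a Brownian bridge, and set

$$G(p)=B(p)/\sigma_p,\qquad \tau_p=p/(1-p),\qquad \theta_p=\log\tau_p.$$

In the time scale $\theta$, $G$ is the stationary Ornstein–Uhlenbeck process with covariance $\exp(-|\theta_p-\theta_q|/2)$.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $F$ be any distribution function, let $J\subset(0,1)$ be a nonempty set with $m=\inf_{p\in J}N_p>0$, and let $y^-,y^+:J\to[-\infty,\infty]$ be any functions. Define*

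$$z^-(p)=\zeta_n\big(p,F(y^-(p)-)\big),\qquad z^+(p)=\zeta_n\big(p,F(y^+(p))\big),$$

$$\alpha=P\big(G(p)\notin[z^-(p),z^+(p)]\text{ for some }p\in J\big).$$

*If $\alpha>0$ and $\varepsilon:=\sqrt{\log(e/\alpha)/m}\le c$, then*

$$\left|\frac{P_F\big(\hat\xi_{pn}\notin[y^-(p),y^+(p)]\text{ for some }p\in J\big)}{\alpha}-1\right|\le C\varepsilon\log\frac1\varepsilon.\tag{2.1}$$

**Remark 2.1.** The ratio tends to one, uniformly in $F$, $J$ and the band, whenever $\log(e/\alpha)=o(m)$. Example 4.1 shows that this range cannot be enlarged and that the error cannot be $o(\varepsilon)$. We do not know whether the logarithm in (2.1) is needed.

We now specialize to the normalization of [20]. For each $n$, let $J_n\subset(0,1)$ be a nonempty set. Let $\mathscr F_n$ be a nonempty family of distribution functions such that $f(\xi_p)=F'(\xi_p)>0$ exists for all $p\in J_n$. Put

$$m_n=\inf_{p\in J_n}N_p,\qquad T_n^\pm=\sup_{p\in J_n}\big(\pm R_n(p)\big),\qquad T_n=\max(T_n^+,T_n^-),$$

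$$\Delta_F(p,t)=\sigma_p^{-2}\Big\{F\big(\xi_p+t\sigma_p^2/f(\xi_p)\big)-p\Big\}.$$

Let $\nu_n$ be the number of integers $j$ such that $j\le\theta_p<j+1$ for some $p\in J_n$.

**Theorem 2.2.** (1) *Suppose that $b_n\to\infty$, $b_n^2=o(m_n)$ and $\log\nu_n=o(b_n^2)$. For either choice of sign,*

$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F_n}P_F(T_n^\pm\ge rb_n)=-\frac{r^2}2\quad\text{for all }r>0\tag{2.2}$$

*if and only if*

$$\lim_{n\to\infty}\inf_{F\in\mathscr F_n}\inf_{p\in J_n}\frac{\Delta_F(p,\pm rb_n/\sqrt{N_p})}{\pm rb_n/\sqrt{N_p}}=1\quad\text{for all }r>0.\tag{2.3}$$

(2) *Suppose that, for some $M,t_0>0$,*

$$|\Delta_F(p,t)-t|\le Mt^2\qquad(|t|\le t_0,\ p\in J_n,\ F\in\mathscr F_n).\tag{2.4}$$

*There are $c,C>0$, depending only on $M$ and $t_0$, such that for $x\ge0$ with $\varepsilon:=(1+x)/\sqrt{m_n}\le c$,*

$$\sup_{F\in\mathscr F_n}\left|\log\frac{P_F(T_n>x)}{P(\sup_{J_n}|G|>x)}\right|\le C\Big(\frac{(1+x)^3}{\sqrt{m_n}}+\varepsilon\log\frac1\varepsilon\Big).\tag{2.5}$$

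*The same holds with $T_n^\pm$ and $G$ in place of $T_n$ and $|G|$.*

(3) *Let $J_n=[a_1,a_2]$ with $a_1<a_2$, let $\mathscr F_n=\mathscr F$, and fix $0<\eta<\min(a_1,1-a_2)$. Suppose that each $F\in\mathscr F$ has a positive, continuously differentiable density $f$ on a neighborhood of $[\xi_{a_1-\eta},\xi_{a_2+\eta}]$. Suppose also that the functions $p\mapsto f'(\xi_p)/f(\xi_p)^2$, $F\in\mathscr F$, are uniformly bounded and equicontinuous on $[a_1-\eta,a_2+\eta]$. If $x\to\infty$ and $x=o(\sqrt n)$, then, uniformly in $F\in\mathscr F$,*

$$P_F(T_n^\pm>x)\sim\frac{x}{2\sqrt{2\pi}}\int_{a_1}^{a_2}\exp\Big\{-nH\Big(p,F\Big(\xi_p\pm\frac{x\sigma_p}{\sqrt nf(\xi_p)}\Big)\Big)\Big\}\frac{dp}{p(1-p)}.\tag{2.6}$$

**Corollary 2.1.** *Fix $p$ and a nonempty family $\mathscr F_p$ whose members have $f(\xi_p)>0$. The upper-tail version of (1.1) holds for all $r>0$ and all $b_n\to\infty$ with $b_n=o(\sqrt n)$ if and only if*

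$$\inf_{F\in\mathscr F_p}\frac{F(\xi_p+t/f(\xi_p))-p}{t}\longrightarrow1\tag{2.7}$$

*as $t\downarrow0$. The lower-tail version holds in the same sense if and only if (2.7) holds as $t\uparrow0$.*

**Remark 2.2.** The condition $\log\nu_n=o(b_n^2)$ holds if all $J_n$ lie in a fixed compact subset of $(0,1)$, and also if $\log\log n=o(b_n^2)$. For fixed $p$, Taylor's formula gives (2.4), and hence (2.7), when (1.2) holds on the intervals $|x-\xi_p|<\gamma/f(\xi_p)$ for a fixed $\gamma>0$. Some such lower bound on the size of the neighborhoods is implicit in the proof in [20]; see Example 4.2. For a single level, Fan's estimate [9] does not have the logarithmic term of (2.5).

We need five lemmas. Below, $c$ and $C$ are positive absolute constants that may change from line to line. A hypothesis such as $K\le c\sqrt N$ refers to a sufficiently small $c$, and all levels considered have $N_p$ above a large absolute constant. We use the facts that $dp/d\theta_p=\sigma_p^2$, that $|d\log N_p/d\theta_p|\le1$, and that the standard normal density $\varphi$ and tail $\bar\Phi=1-\Phi$ satisfy

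$$z\le\varphi(z)/\bar\Phi(z)\le1+\max(z,0).\tag{2.8}$$

Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics. By Rényi's representation,

$$Y_k:=-\log(1-U_{(k)})=\sum_{i\le k}\frac{E_i}{n-i+1},\tag{2.9}$$

where the $E_i$ are independent standard exponential variables. Let $k(p)$ be either of the functions $\lceil np\rceil$ and $\lfloor np\rfloor+1$, and put

$$Z(p)=\zeta_n(p,U_{(k(p))}),\qquad V(p)=\sqrt{n/\tau_p}\,\big(Y_{k(p)}+\log(1-p)\big).$$

Then $Z(p)=\psi_p(V(p))$ for the increasing function

$$\psi_p(v)=\zeta_n\big(p,\,1-(1-p)e^{-v\sqrt{\tau_p/n}}\big),$$

which we set equal to $-\infty$ when the second argument is negative.

**Lemma 2.1.** *There is a smooth function $g$ on $[0,1]\times[-\frac12,\frac12]$, independent of $n$, such that*

$$\zeta_n(p,p+\sigma_p^2t)=\sqrt{N_p}\,\big(t+t^2g(p,t)\big).\tag{2.10}$$

*For $|v|,|z|\le c\sqrt{N_p}$, the function $r_p(v)=\psi_p(v)-v$ satisfies*

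$$|r_p(v)|+\Big|\frac{\partial r_p(v)}{\partial\theta_p}\Big|\le\frac{Cv^2}{\sqrt{N_p}},\qquad |r_p'(v)|\le\frac{C|v|}{\sqrt{N_p}},\tag{2.11}$$

*and*

$$\bar\Phi\big(z+C/\sqrt{N_p}\big)\le P(Z(p)>z)\le\bar\Phi\big(z-C/\sqrt{N_p}\big).\tag{2.12}$$

*Proof.* Differentiation in $t$ shows that

$$H(p,p+\sigma_p^2t)=\sigma_p^2\int_0^t\frac{s\,ds}{(1+(1-p)s)(1-ps)}.$$

The integral is $t^2/2$ times a positive smooth function of $(p,t)$ that equals $1$ at $t=0$. This proves (2.10).

The value $\psi_p(v)$ is obtained by taking $t=\int_0^{v/\sqrt{N_p}}e^{-ps}ds$ in (2.10). Hence $r_p(v)=v^2N_p^{-1/2}\tilde g(p,v/\sqrt{N_p})$ with $\tilde g$ smooth on $[0,1]\times[-c,c]$, and (2.11) follows.

We have $P(U_{(k)}>u)=P(\mathrm{Bin}(n,u)\le k-1)$. The binomial inequalities of Alfers and Dinges [1], in the form proved by Zubkov and Serov [22], state that

$$\bar\Phi\big(\zeta_n(\tfrac{k-1}n,u)\big)\le P(\mathrm{Bin}(n,u)\le k-1)\le\bar\Phi\big(\zeta_n(\tfrac kn,u)\big),\qquad2\le k\le n-1.$$

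Take $k=k(p)$ and choose $u$ with $\zeta_n(p,u)=z$. By (2.10), $|\partial_q\zeta_n(q,u)|\le Cn/\sqrt{N_p}$ for $|q-p|\le1/n$. This gives (2.12). □

A *window* of length $h\in(0,2]$ starting at $p_0$ is a set $I=\{p:0\le\theta_p-\theta_{p_0}\le h\}$. Put $N=N_{p_0}$ and $\rho_p=\sqrt{\tau_{p_0}/\tau_p}$. For $p\in I$,

$$V(p)=\rho_p\big(V(p_0)+D(p)\big),\qquad G(p)=\rho_p\big(G(p_0)+W(p)\big),\tag{2.13}$$

where

$$D(p)=\sqrt{n/\tau_{p_0}}\Big(Y_{k(p)}-Y_{k(p_0)}+\log\frac{1-p}{1-p_0}\Big),\qquad W(p)=w(\rho_p^{-2}-1),$$

and $w$ is a standard Brownian motion. The process $D$ is independent of $(V(q))_{q\le p_0}$, and $W$ is independent of $(G(q))_{q\le p_0}$. Write $D^*=\sup_I|D|$ and $W^*=\sup_I|W|$.

**Lemma 2.2.** *For $0\le\lambda\le c\sqrt N$,*

$$\mathbb Ee^{\lambda D^*}\le Ce^{C\lambda^2h},\tag{2.14}$$

*and the same bound holds for $W^*$ for all $\lambda\ge0$. The processes $D$ and $W$ can be coupled so that, for all $t\ge0$,*

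$$P\Big(\sup_I|D-W|>\frac{C(\log(2+Nh)+t)}{\sqrt N}\Big)\le Ce^{-t}.\tag{2.15}$$

*If $|z|,|d|\le K\le c\sqrt N$ and $p\in I$, then*

$$\Big|\psi_{p_0}\Big(\frac{\psi_p^{-1}(z)}{\rho_p}-d\Big)-\Big(\frac z{\rho_p}-d\Big)\Big|\le\frac{CK(Kh+|d|)}{\sqrt N}.\tag{2.16}$$

*Proof.* Put $\beta_i=\sqrt{n/\tau_{p_0}}/(n-i+1)$. The window involves at most $C(1+Nh)$ indices $i$. On these, $\beta_i$ is increasing and at most $C/\sqrt N$. Comparing sums with integrals gives, uniformly for $p\in I$,

$$D(p)=\sum_{k(p_0)<i\le k(p)}\beta_i(E_i-1)+O(N^{-1/2}),\qquad\sum_{k(p_0)<i\le k(p)}\beta_i^2=\rho_p^{-2}-1+O(N^{-1}).$$

Since $\mathbb Ee^{s(E_1-1)}\le e^{s^2}$ for $|s|\le\frac12$, Doob's $L^2$ inequality for the exponential submartingales gives (2.14). The bound for $W^*$ follows in the same way.

By the Komlós–Major–Tusnády theorem [12], any $l$ of the $E_i$, relabeled $E_1,\dots,E_l$, can be coupled with independent standard normal variables $\gamma_i$ so that

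$$P\Big(\max_{j\le l}\Big|\sum_{i\le j}(E_i-1-\gamma_i)\Big|>C(\log l+t)\Big)\le Ce^{-t}.$$

By Abel summation, inserting the weights $\beta_i$ multiplies the maximum by at most $C/\sqrt N$. Choose $w$ so that the partial sums of $\beta_i\gamma_i$ are its values at the partial sums of $\beta_i^2$. It remains to bound the oscillation of $w$ on $C(2+Nh)$ intervals of length $C/N$. With probability at least $1-Ce^{-t}$, this is at most $C\sqrt{(\log(2+Nh)+t)/N}$. This proves (2.15).

Finally, put $v=\psi_p^{-1}(z)$ and $v'=v/\rho_p-d$. Then $|v|,|v'|\le CK$ and $|v'-v|\le CKh+|d|$. The difference in (2.16) equals $r_{p_0}(v')-r_p(v)/\rho_p$, so (2.11) applies. □

By (2.11)–(2.14), every window satisfies

$$P(\sup_I|Z|>z)\le Ce^{-cz^2}\quad(0\le z\le c\sqrt N),\qquad P(\sup_I|G|>z)\le Ce^{-cz^2}\quad(z\ge0).\tag{2.17}$$

Cover the interval $\{p:N_p\ge m\}$ by consecutive windows $I_j=[p_j,p_{j+1}]$ of length one, starting at its left end. Then $N_{p_j}\ge m$. Since $N_p$ is comparable to $ne^{-|\theta_p|}$,

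$$\sum_j(m/N_{p_j})^\beta\le C_\beta\qquad\text{for each }\beta>0.\tag{2.18}$$

We write $\omega_p=(m/N_p)^{1/4}$.

Each event $\{\hat\xi_{pn}\notin[y^-(p),y^+(p)]\}$ is open in $\mathbb R^n$, and each event $\{G(p)\notin[z^-(p),z^+(p)]\}$ is open in $C[0,1]$. By Lindelöf's theorem, unions of such events over $J$ are countable unions. It therefore suffices to prove Theorem 2.1 and Lemmas 2.3 and 2.4 for finite $J$, and we do so.

The next proof adapts the anti-concentration argument of Nazarov [15] and of Chernozhukov, Chetverikov and Kato [4].

**Lemma 2.3.** *Let $J\subset\{p:N_p\ge m\}$. Let $\alpha>0$ and $\tilde\alpha$ be the probabilities that $G$ leaves the bands $[z^-,z^+]$ and $[\tilde z^-,\tilde z^+]$ on $J$. If the infinite boundary values agree and the finite ones differ by at most $\delta\omega_p$, then*

$$\big|\sqrt{\log(e/\alpha)}-\sqrt{\log(e/\tilde\alpha)}\big|\le C\delta.$$

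*Proof.* Interpolate linearly between the bands, and let $\alpha(s)$, $0\le s\le1$, be the exit probability. This function is continuous. It is continuously differentiable on the interval where $z^-<z^+$ throughout $J$, and equals one elsewhere.

Fix $s$ in that interval, and let $\rho_{pq}<1$ be the correlation of $G(p)$ and $G(q)$. For $p$ with $z^+(p)$ finite, define

$$\Gamma_p=\{G(q)-\rho_{pq}G(p)\le z^+(q)-\rho_{pq}z^+(p)\text{ for all }q\in J\setminus\{p\}\}$$

and $\Omega_p=\Gamma_p\cap\{G(p)>z^+(p)\}$. On $\Omega_p$, the point $p$ is the unique maximizer of $G-z^+$, so these events are disjoint. Since $\Gamma_p$ is independent of $G(p)$, (2.8) gives

$$\Big|\frac{\partial\alpha}{\partial z^+(p)}\Big|\le\varphi(z^+(p))P(\Gamma_p)\le\mathbb E\big[1+|G(p)|;\,\Omega_p\big].$$

The lower boundary is treated in the same way. Hence $|\alpha'(s)|\le2\delta\,\mathbb E[\Xi;A_s]$, where $A_s$ is the exit event and $\Xi=\sup_J\omega_p(1+|G(p)|)$.

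By (2.17) and (2.18), $P(\Xi>t)\le Ce^{-ct^2}$. It follows that $\mathbb E[\Xi;A_s]\le C\alpha(s)\sqrt{\log(e/\alpha(s))}$. Thus the derivative of $\sqrt{\log(e/\alpha(s))}$ is at most $C\delta$ in absolute value. □

The following estimate is a form of Pickands' double sum method (see [16]) that needs no regularity of the boundary.

**Lemma 2.4.** *Let $J\subset\{p:N_p\ge m\}$, $0<h\le1$, $x>0$ and $L=x^2h\ge1$. Suppose that $x\le z(p)\le c\sqrt{N_p}$ on $J$. Let $\mathcal Z$ be either $Z$ or $G$, and put*

$$J_i=\{p\in J:ih\le\theta_p<(i+1)h\},\qquad A_i=\{\mathcal Z(p)>z(p)\text{ for some }p\in J_i\},\qquad S=\sum_iP(A_i).$$

*Then*

$$\sum_{i,l:\ l\ge i+2}P(A_i\cap A_l)\le\tfrac12S^2+Ce^{-cL}S.\tag{2.19}$$

*Proof.* Let $J_i$ and $J_l$ be nonempty, with $l\ge i+2$. Put $s=(l-i-1)h$ and $s'=\min(s,1)\ge h$. We prove the two bounds

$$P(A_i\cap A_l)\le Ce^{-cx^2s'}\big(P(A_i)+P(A_l)\big),\tag{2.20}$$

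$$P(A_i\cap A_l)\le P(A_i)P(A_l)+Ce^{-s/2}\big(P(A_i)+P(A_l)\big).\tag{2.21}$$

Take $\mathcal Z=Z$ and $z=\min_{J_l}z(p)$. Consider the window of length $2s'$ starting at the point $p_0$ with $\theta_{p_0}=lh-s'$. It contains $J_l$ and lies to the right of $J_i$. Also, $1/\rho_p\ge1+s'/2$ on $J_l$.

If $A_l$ occurs and $D^*\le zs'/4$, then (2.13) and (2.16) give

$$Z(p_0)>z(1+s'/2)-zs'/4-Cz^2s'/\sqrt N\ge z(1+s'/8).$$

Since $D$ is independent of $A_i$,

$$P(A_i\cap A_l)\le P\big(Z(p_0)>z(1+s'/8)\big)+P(A_i)P(D^*>zs'/4).$$

By (2.8) and (2.12), the first term is at most $C\bar\Phi(z)e^{-z^2s'/8}$, and $\bar\Phi(z)\le CP(A_l)$. By (2.14), with $\lambda$ a small multiple of $z$, we have $P(D^*>zs'/4)\le Ce^{-cz^2s'}$. This proves (2.20). For $G$ the argument is the same, with $\psi_p$ replaced by the identity and $D$ by $W$.

For (2.21) we use the fact that the maximal correlation of $U_{(j)}$ and $U_{(k)}$, $j\le k$, is

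$$\sqrt{\frac{j(n+1-k)}{k(n+1-j)}};$$

see Székely and Móri [18]. We recall the proof for $j<k$. Given $U_{(k)}$, the ratio $U_{(j)}/U_{(k)}$ is $\mathrm{Beta}(j,k-j)$. Given $U_{(j)}$, the ratio $(1-U_{(k)})/(1-U_{(j)})$ is $\mathrm{Beta}(n+1-k,k-j)$. Both conditional expectation operators therefore preserve the degree of a polynomial. Their self-adjoint composition has the orthogonal polynomials as eigenfunctions, with eigenvalue

$$\prod_{r=0}^{d-1}\frac{(j+r)(n+1-k+r)}{(k+r)(n+1-j+r)}$$

in degree $d$. Among $d\ge1$, this is largest at $d=1$.

For $j=k(\max J_i)$ and $k=k(\min J_l)$, the maximal correlation is at most $Ce^{-s/2}$. By the Markov property, the covariance of $1_{A_i}$ and $1_{A_l}$ is that of $P(A_i\mid U_{(j)})$ and $P(A_l\mid U_{(k)})$. The variances of these are at most $P(A_i)$ and $P(A_l)$, which gives (2.21). For $G$, use the fact that the maximal correlation of a Gaussian pair is the absolute value of its correlation.

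Now sum the better of (2.20) and (2.21) over $i$ and $l$. Since $1/h\le x^2$ and $L\le x^2$,

$$\sum_{d\ge1}\min\{e^{-cx^2\min(dh,1)},e^{-dh/2}\}\le\sum_{d\ge1}e^{-cdL}+e^{-cx^2/2}\sum_{d\ge1}e^{-dh/4}\le Ce^{-c'L}$$

for an absolute $c'>0$. This proves (2.19). □

**Lemma 2.5.** *Let $J$ be a finite nonempty subset of a window of length $h$, and let $0\le z(p)\le K$ on $J$. Put*

$$\Lambda=K^2h+\log(2+Nh),\qquad\kappa=K\Lambda/\sqrt N.$$

*If $K^2h\ge1$, $K^2\ge\log N$ and $\kappa\le c$, then*

$$P\big(Z(p)>z(p)\text{ for some }p\in J\big)=(1+O(\kappa))\,P\big(G(p)>z(p)\text{ for some }p\in J\big).$$

*Proof.* Note that $K/\sqrt N\le\kappa\le c$. Let $\Psi(t)=P(Z(p_0)>t)$, and put

$$T=\min_{p\in J}\psi_{p_0}\Big(\frac{\psi_p^{-1}(z(p))}{\rho_p}-D(p)\Big),\qquad T'=\min_{p\in J}\Big(\frac{z(p)}{\rho_p}-W(p)\Big).$$

By (2.13) and independence, the two probabilities are $\mathbb E\Psi(T)$ and $\mathbb E\bar\Phi(T')$. The second is at least $\bar\Phi(z_*)$, where $z_*=\min_Jz(p)$.

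We first claim that

$$\bar\Phi(T')\le\bar\Phi(z_*)e^{2KW^*},\qquad\Psi(T)\le C\bar\Phi(z_*)e^{4KD^*}.$$

The first bound follows from $T'\ge z_*-W^*$ and (2.8). If $D^*\le K$, then (2.16) gives $T\ge z_*-2D^*-C\kappa/K$, and the second bound follows from (2.12) and (2.8). If $D^*>K$, it follows from $1\le C\bar\Phi(K)e^{K^2}$. By (2.14), there is thus an absolute $C_1$ with

$$\mathbb E\big[\Psi(T)^2+\bar\Phi(T')^2\big]\le C\bar\Phi(z_*)^2e^{C_1K^2h}.$$

Couple $D$ and $W$ as in (2.15), and take $t=C_1K^2h+\log(2+Nh)$. This gives an event $\Omega$ on which

$$\sup_I|D-W|\le C\Lambda/\sqrt N,\qquad W^*\le C\sqrt{h\Lambda}\le C\Lambda/K.$$

Since $\kappa^2\ge K^2/N\ge1/(Nh)$, we have $P(\Omega^c)\le Ce^{-t}\le C\kappa^2e^{-C_1K^2h}$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C\kappa\bar\Phi(z_*)$ to each expectation.

On $\Omega$ we have $D^*,W^*\le C\Lambda/K\le CK$. Hence $|T'|\le CK$, and (2.16), applied with $CK$ in place of $K$, gives $|T-T'|\le C\Lambda/\sqrt N$. By (2.12) and (2.8), $\Psi(T)=(1+O(\kappa))\bar\Phi(T')$ on $\Omega$. □

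*Proof of Theorem 2.1.* Write $X_i=F^{-1}(U_i)$ and take $k(p)=\lceil np\rceil$. Then $\hat\xi_{pn}>y$ exactly when $U_{(k(p))}>F(y)$. Up to a null event, $\hat\xi_{pn}<y$ exactly when $U_{(k(p))}<F(y-)$. The numerator in (2.1) is therefore

$$\alpha_Z=P\big(Z(p)\notin[z^-(p),z^+(p)]\text{ for some }p\in J\big).$$

Put $x=\sqrt{\log(e/\alpha)}\ge1$. Then $\varepsilon=x/\sqrt m$, and $m\ge\varepsilon^{-2}$ is large. Fix an absolute $A\ge1$ so large that the factor $e^{-cL}$ in (2.19) is at most $\varepsilon$ when $L=A\log(1/\varepsilon)$.

*Case 1: $x^2<A\log m$.* Here a weighted coupling in the spirit of [5] suffices. Use the windows $I_j=[p_j,p_{j+1}]$ of (2.18), and put $\delta=(\log m)/\sqrt m$. Note that $(\log N_p)/\sqrt{N_p}\le C\delta\omega_p$ on these windows.

Couple $Z(p_0)$ and $G(p_0)$ by the quantile transformation. By (2.12), they differ by at most $C/\sqrt m$ when $|G(p_0)|\le c\sqrt m$. The increment processes $D_j$ of the windows are independent of one another and of $V(p_0)$, and the same is true of the $W_j$ and $G(p_0)$. We may thus couple each $D_j$ with $W_j$ by (2.15), independently.

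Apply (2.15) with $t=(A+1)\log N_{p_j}$, together with (2.17) and (2.18). Outside an event of probability $Cm^{-A-1}\le C\alpha/m$, we have for every $j$

$$\sup_{I_j}|D_j-W_j|\le C\delta\omega_{p_j},\qquad\sup_{I_j}|G|\le C\sqrt{\log N_{p_j}}.$$

Then $|V(p_0)-G(p_0)|\le C\delta$ by (2.11). Since $\omega_{p_j}\le e^{1/4}\omega_{p_{j+1}}$, (2.13) gives

$$\frac{|V(p_{j+1})-G(p_{j+1})|}{\omega_{p_{j+1}}}\le e^{-1/4}\Big(\frac{|V(p_j)-G(p_j)|}{\omega_{p_j}}+C\delta\Big).$$

By induction and (2.13), $|V-G|\le C\delta\omega_p$ on all the windows. By (2.11), $|Z-G|\le C\delta\omega_p$ there as well.

Up to an error $C\alpha/m$, the probability $\alpha_Z$ therefore lies between the Gaussian exit probabilities of the band widened by $C\delta\omega_p$ and the band narrowed by $C\delta\omega_p$. By Lemma 2.3, both equal $\alpha e^{O(x\delta)}$. In the present case $x\delta=\varepsilon\log m\le C\varepsilon\log(1/\varepsilon)$, and (2.1) follows.

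*Case 2: $x^2\ge A\log m$.* Now $\alpha\le e/m\le e\varepsilon^2$. Since $x$ is large, $\bar\Phi(z^+(p))\le\alpha<\bar\Phi(x)$, so $z^+(p)\ge x$ on $J$. We first compare the probabilities of crossing the upper boundary.

Put $K_p=A'\sqrt{x^2+\log N_p}$, where $A'\ge1$ is a large absolute constant. Then $K_p\le C\varepsilon\sqrt{N_p}$ whenever $N_p\ge m$. By (2.17) and (2.18), the probability that $Z$ or $G$ exceeds $K_p$ somewhere on $J$ is at most $Ce^{-x^2}/m\le C\varepsilon^2\alpha$. At this cost we delete the levels with $z^+(p)>K_p$.

Take $L=A\log(1/\varepsilon)$ and $h=L/x^2$. Then $h\le1$, because $L\le A\log m$. Define $J_i$, $A_i^Z$, $A_i^G$, $S^Z$ and $S^G$ as in Lemma 2.4, with $z=z^+$.

Let $S_0$ be the sum of $P(A_i^G)$ over even $i$. Apply (2.19) to the even blocks. The second moment inequality gives

$$\alpha\ge\frac{S_0^2}{S_0+S_0^2+C\varepsilon S_0}\ge\frac{S_0}{2+S_0},$$

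so $S_0\le4\alpha$. The odd blocks are treated in the same way, and $S^G\le8\alpha$.

Next apply Lemma 2.5 to a nonempty set of the form $J_i$ or $J_{i-1}\cup J_i$. Use the window of length $2h$ starting at its smallest point, and let $K$ be the maximum of $K_p$ on that window. Then $N\ge m$, $K\ge x$ and $K^2\ge\log N$. With $\lambda=1+\log(N/m)$, we have $K^2\le Cx^2\lambda$ and $Nh=(N/m)L/\varepsilon^2$. Hence $\Lambda\le CL\lambda$, and

$$\kappa\le C\varepsilon L\,\lambda^{3/2}\sqrt{m/N}\le C\varepsilon L.$$

So $P(A_i^Z)$ and $P(A_{i-1}^Z\cup A_i^Z)$ equal their Gaussian counterparts times $1+O(\varepsilon L)$. In particular, $S^Z\le C\alpha$.

For arbitrary events $A_i$, of which finitely many are nonempty, decomposing the union by the first event that occurs gives

$$0\le\sum_i\big[P(A_{i-1}\cup A_i)-P(A_{i-1})\big]-P\Big(\bigcup_iA_i\Big)\le\sum_{i,l:\ l\ge i+2}P(A_i\cap A_l).\tag{2.22}$$

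Apply this to both processes and use (2.19). We obtain

$$\Big|P\Big(\bigcup_iA_i^Z\Big)-P\Big(\bigcup_iA_i^G\Big)\Big|\le C(\varepsilon L\alpha+\alpha^2+\varepsilon\alpha)\le C\varepsilon L\alpha.$$

The same estimate holds for the lower boundary. Indeed, $\zeta_n(1-p,1-u)=-\zeta_n(p,u)$, and replacing $U_i$ by $1-U_i$ interchanges the two allowed choices of $k(p)$.

Finally, an upper crossing is an increasing event and a lower crossing is a decreasing event. For $Z$ this holds in the independent variables $E_i$. For $G$ it holds in the independent increments of the Brownian motion $\tau_p\mapsto\sqrt{\tau_p}\,G(p)$. By Harris' inequality, both crossings occur with probability at most $C\alpha^2$, for either process. Therefore $|\alpha_Z-\alpha|\le C\varepsilon L\alpha$, which is (2.1). □

*Proof of Theorem 2.2.* The event $T_n^+>x$ corresponds to the upper boundary

$$z^+(p)=\zeta_n\big(p,\ p+\sigma_p^2\Delta_F(p,x/\sqrt{N_p})\big).\tag{2.23}$$

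The event $T_n^->x$ corresponds to the lower boundary obtained by replacing $x$ with $-x$ and taking the left limit of $\Delta_F(p,\cdot)$.

(1) By monotonicity in $r$, (2.2) is unchanged if $\ge$ is replaced by $>$, and (2.3) is unchanged if left limits are used. It is therefore enough to treat $T_n^+>rb_n$.

Fix $r$, and let $\kappa_n\ge0$ be the double infimum in (2.3). We show that if $\kappa_n\to\kappa\in[0,\infty]$ along a subsequence, then along that subsequence

$$b_n^{-2}\log\sup_FP_F(T_n^+>rb_n)\to-\kappa^2r^2/2.$$

This proves both implications.

If $0<\kappa'<\kappa$, then (2.10), (2.23) and monotonicity give $z^+(p)\ge\kappa'rb_n$ for all $F$ and $p$, once $n$ is large. By Theorem 2.1 for the uniform distribution, and Borell's inequality on each of $\nu_n$ windows,

$$\sup_FP_F(T_n^+>rb_n)\le(1+o(1))P\big(\sup_{J_n}G>\kappa'rb_n\big)\le2\nu_ne^{-(\kappa'rb_n-C)^2/2}.$$

If $\kappa<\kappa'<\infty$, then for large $n$ some $F$ and $p$ have $z^+(p)\le\kappa'rb_n$. By (2.12), the supremum is then at least $\bar\Phi(\kappa'rb_n+o(1))$. Letting $\kappa'\to\kappa$ proves the claim.

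(2) Here constants may depend on $M$ and $t_0$. By (2.4) and (2.10), $z^\pm(p)=\pm x+O(x^2/\sqrt{N_p})$. Let $\alpha$ be the Gaussian exit probability of this band, and put $\alpha_0=P(\sup_{J_n}|G|>x)\ge\bar\Phi(x)$. Lemma 2.3 gives

$$\sqrt{\log(e/\alpha)}=\sqrt{\log(e/\alpha_0)}+O(x^2/\sqrt{m_n}),$$

and both square roots are at most $C(1+x)$. Thus $|\log(\alpha/\alpha_0)|\le C(1+x)^3/\sqrt{m_n}$, and Theorem 2.1 yields (2.5). The one-sided cases are identical.

(3) We treat $T_n^+$; the other case is symmetric. All estimates are uniform in $F\in\mathscr F$ and $p\in[a_1,a_2]$. Put $s=x/\sqrt n$, $\chi(p)=f(\xi_p)$ and $\gamma=(\log\chi)'=f'(\xi_p)/f(\xi_p)^2$. The function $u(p)=F(\xi_p+s\sigma_p/\chi(p))$ is determined by

$$\int_p^{u(p)}\frac{\chi(p)}{\chi(v)}\,dv=s\sigma_p.$$

Since $\gamma$ is bounded, $u(p)=p+s\sigma_p+O(s^2)$. Differentiating in $p$ and using equicontinuity, we get

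$$u'(p)=\frac{\chi(u(p))}{\chi(p)}\big(1+s\sigma_p'-s\gamma(p)\sigma_p\big)=1+s\sigma_p'+o(s).$$

Hence $(u(p)-p)/\sigma_p$ equals $s+O(s^2)$ and has derivative $o(s)$. By (2.10), the boundary $z(p)=\zeta_n(p,u(p))$ satisfies

$$z=x(1+o(1)),\qquad dz/d\theta=o(x).\tag{2.24}$$

Theorem 2.1 gives $P_F(T_n^+>x)\sim\alpha$, where $\alpha$ is the probability that $G$ crosses $z$ on $[a_1,a_2]$.

The evaluation of $\alpha$ is classical in nature (compare [7]), and we derive it from Lemma 2.4. Pickands' lemma [16] states that, for fixed $\ell>0$ and $y\to\infty$, the probability that $G$ exceeds $y$ in a window of length $\ell/y^2$ is asymptotic to $\mathcal H(\ell)\bar\Phi(y)$. Here

$$\mathcal H(\ell)=\mathbb E\exp\max_{0\le t\le\ell}(w(t)-t/2)$$

is continuous, and $\mathcal H(\ell)/\ell\to\frac12$ as $\ell\to\infty$.

Fix $L\ge4$ and use blocks of length $h=L/x^2$. Let $z_i$ be a value of $z$ on the $i$-th block. By (2.24), $z$ varies by $o(1/x)$ on two adjacent blocks. So, for complete blocks,

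$$P(A_i)\sim\mathcal H(L)\bar\Phi(z_i),\qquad P(A_{i-1}\cup A_i)\sim\mathcal H(2L)\bar\Phi(z_i).$$

Also,

$$\Sigma:=\sum_i\bar\Phi(z_i)\sim\frac{x^2}L\int\bar\Phi(z)\,d\theta\to0.$$

The end blocks contribute $o(\Sigma)$, because the ratios of consecutive terms of $\Sigma$ tend uniformly to one and the number of terms tends to infinity. By (2.22) and (2.19), the latter applied with $x/2$ in place of $x$,

$$\alpha=\big\{\mathcal H(2L)-\mathcal H(L)+O(e^{-cL}\mathcal H(L))+o(1)\big\}\Sigma.$$

Let $n\to\infty$ and then $L\to\infty$. This gives

$$\alpha\sim\frac{x^2}2\int\bar\Phi(z)\,d\theta\sim\frac x2\int\varphi(z)\,d\theta.$$

Since $z^2/2=nH(p,u(p))$ and $d\theta=dp/\sigma_p^2$, this is (2.6). □

*Proof of Corollary 2.1.* Apply Theorem 2.2(1) with $J_n=\{p\}$. Condition (2.3) says that (2.7) holds along $t=\pm rb_n\sigma_p/\sqrt n$, which proves sufficiency. Conversely, let $t_j\downarrow0$, and choose $n_1<n_2<\cdots$ with $n_jt_j^2\to\infty$. Put $b_{n_j}=t_j\sqrt{n_j}/\sigma_p$, and $b_n=n^{1/4}$ for all other $n$. Then (2.3) with $r=1$ gives (2.7) along $\pm t_j$. □

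## 3. Uniform moderate deviations for order statistics

Theorem 2.1 converts a band for the Gaussian process $G$ into a distribution-free band for the order statistics. We set $\xi_0=-\infty$ and $\xi_1=+\infty$.

**Theorem 3.1.** *Let $\mathcal K\subset\{1,\dots,n-1\}$ be nonempty, and put $m=\min_{k\in\mathcal K}k(n-k)/n$. Given $-\infty\le z_k^-<z_k^+\le\infty$, define $u_k^\pm$ by $\zeta_n(k/n,u_k^\pm)=z_k^\pm$, and let*

$$\alpha=P\big(G(k/n)\notin[z_k^-,z_k^+]\text{ for some }k\in\mathcal K\big).$$

*If $\alpha>0$ and $\varepsilon=\sqrt{\log(e/\alpha)/m}\le c$, then*

$$\sup_FP_F\big(X_{(k)}\notin[\xi_{u_k^-},\xi_{u_k^+}]\text{ for some }k\in\mathcal K\big)=\alpha\Big(1+O\Big(\varepsilon\log\frac1\varepsilon\Big)\Big),$$

*with absolute constants. The supremum is over all distribution functions and is attained at every continuous one.*

**Corollary 3.1.** *Fix $p\in(0,1)$, and let $\mathscr F_p$ satisfy (2.7) as $t\to0$ from both sides. Suppose that $b_n\to\infty$, $b_n=o(\sqrt n)$ and $k_n=np+o(b_n\sqrt n)$. Then (1.1) and both of its one-sided versions hold with $X_{(k_n)}$ in place of $\hat\xi_{pn}$.*

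**Remark 3.1.** In [20, Theorem 3.1], the upper tail is stated for $k_n=n(1-p)+o(b_n\sqrt n)$. However, $X_{(k)}\ge y$ means that at least $n-k+1$ observations are at least $y$. The correct centering is therefore $np$ for both tails, and the two-sided statement holds for every $p$.

*Proof of Theorem 3.1.* For $0<u<1$ we have $F(\xi_u-)\le u\le F(\xi_u)$, with equalities when $F$ is continuous. Up to a null set, the event in question is thus contained in $\{U_{(k)}\notin[u_k^-,u_k^+]\text{ for some }k\in\mathcal K\}$, and it equals this event for continuous $F$. Apply Theorem 2.1 to the uniform distribution with $J=\{k/n:k\in\mathcal K\}$. □

*Proof of Corollary 3.1.* Put $p_n=k_n/n$ and $u_F=F(\xi_p+rb_n/(\sqrt nf(\xi_p)))$. By (2.7),

$$\inf_F(u_F-p_n)=(r+o(1))b_n/\sqrt n.$$

By (2.10) and monotonicity, $\inf_F\zeta_n(p_n,u_F)=(r/\sigma_p+o(1))b_n$. Now (2.12) at the level $p_n$ gives the upper-tail limit with strict inequality. Monotonicity in $r$ removes the strictness. The lower tail is symmetric, and the two tails together give (1.1). □

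## 4. Further discussions

We give three examples concerning the ranges and the assumptions.

**Example 4.1.** Let $F$ be uniform on $[0,1]$, let $n$ be even, and take $J=\{\frac12\}$. Take $y^-=-\infty$ and $y^+=(1+v)/2$, with $v\in(0,1)$ fixed. Then $\alpha=\bar\Phi(z)$ with $z^2=-n\log(1-v^2)$, and $\varepsilon^2\to-2\log(1-v^2)$.

The ratios of successive binomial probabilities below $n/2$ are bounded by $(1-v)/(1+v)$, and each tends to this value. Stirling's formula therefore gives

$$P(\hat\xi_{1/2,n}>y^+)=P\big(\mathrm{Bin}(n,y^+)\le\tfrac n2-1\big)\sim\frac{1-v}{2v}\sqrt{\frac2{\pi n}}\,(1-v^2)^{n/2}.$$

Hence the ratio in (2.1) tends to

$$\frac{1-v}v\sqrt{-\log(1-v^2)}=1-v+O(v^2).$$

For small $v$, the error is of exact order $\varepsilon$. In particular, the ratio need not tend to one when $\log(1/\alpha)$ is a fixed small multiple of $m$.

**Example 4.2.** Let $p=\frac12$. For $0<a<\frac14$, let $F_a$ have a symmetric density that equals $a$ on $(-1,1)$ and vanishes for $1\le|x|\le a^{-2}$. Then $F_a''=0$ on $(-1,1)$, so (1.2) holds with this fixed neighborhood. But $F_a(t/a)-\frac12=a$ for $a\le t\le1/a$, so the infimum in (2.7) is zero for every $t>0$. By the proof of Theorem 2.2(1), the limit in (1.1) is then $0$. Thus (1.2) must be combined with a condition on the size of the neighborhoods, as in Remark 2.2.

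**Example 4.3.** Suppose that each $F$ in a family has a positive, continuously differentiable density on the interval $\{0<F<1\}$, and no atoms. Suppose also that the condition of Csörgő and Révész [6],

$$\sup_{0<p<1}\sigma_p^2\,|f'(\xi_p)|/f(\xi_p)^2\le M_0,$$

holds with one constant $M_0$. Then $f(\xi_p)/f(\xi_v)=1+O(|v-p|/\sigma_p^2)$ for $|v-p|\le\sigma_p^2/2$. Integrating in $v$ gives (2.4) for all $p\in(0,1)$, with $M$ and $t_0$ depending only on $M_0$.

The family of all exponential distributions and the family of all normal distributions satisfy this with $M_0=1$. For them, (2.5) holds with no restriction on the parameters, including for intermediate levels $J_n=[k_n/n,1-k_n/n]$ with $k_n\to\infty$. In both families $f'(\xi_p)/f(\xi_p)^2$ does not depend on the parameters, so (2.6) applies as well.

For exponential distributions, $\Delta_F(p,t)=(1-e^{-pt})/p$. The exponent in (2.6) for $T_n^+$ is then

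$$-\frac{x^2}2+\frac{(2-p)x^3}{6\sigma_p\sqrt n}+O\Big(\frac{x^4}n\Big).$$

For $x=\lambda n^{1/6}$ with $\lambda>0$ fixed, it follows that

$$\frac{P_F(T_n^+>x)}{P(\sup_{[a_1,a_2]}G>x)}\longrightarrow\frac1{\theta_{a_2}-\theta_{a_1}}\int_{a_1}^{a_2}\exp\Big\{\frac{(2-p)\lambda^3}{6\sigma_p}\Big\}\frac{dp}{p(1-p)}>1.$$

So the untransformed Gaussian approximation in Theorem 2.2(2) fails at order $n^{1/6}$, while (2.6) remains valid for all $x\to\infty$ with $x=o(\sqrt n)$.
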